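# Diagonal Newton Methods for Exact Global Minimization of Noisy, Diagonally Dominant Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a quadratic function with a diagonally dominant Hessian and a separable nonconvex penalty, such as the $\ell_0$ penalty, the capped $\ell_1$ norm or a binary constraint. The proximal mapping of the penalty is assumed to have finitely many jumps, and its slope between jumps times the off-diagonal row sum of the scaled Hessian is assumed to be at most $1/3$. These problems are NP-hard however close the Hessian is to a diagonal matrix. We show that a global minimizer is identified exactly in polynomial time, with high probability, when the linear term contains independent unimodal noise that is large enough compared with the jump size times the row sum. The Hessian may be dense. The method combines proximal diagonal Newton steps with a search over the jumps. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the noise level is optimal up to a factor depending only on the number of jumps. For binary variables with Gaussian or uniform noise, we determine the threshold exactly.

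## 1 Introduction

We study the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=\frac12x^\top Qx-b^\top x+\sum_{i=1}^n g_i(x_i),\tag{1}$$

where $Q$ is positive definite and each $g_i:\mathbb R\to(-\infty,\infty]$ is proper, closed and bounded below. The $g_i$ need not be convex, so (1) includes nonconvex sparse regression and binary quadratic programming.

Yagishita and Nakayama [1] proposed the proximal diagonal Newton method (PDNM), whose metric for (1) is $D=\operatorname{diag}(Q)$. For convex problems, their rates suggest that it outperforms the proximal gradient method (PGM) when $Q$ is nearly diagonal. For nonconvex problems, they observed that their methods often reach better solutions, and they left the explanation open.

A basic question lies behind this observation. If $Q=D$, a single unit step of the PDNM minimizes (1) globally. Does global tractability survive when $Q$ is only close to $D$? In the worst case it does not. We show that it does when $b$ is noisy, and we determine how much noise is needed.

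Scale the variables so that $D=I$. Let $\rho<1$ bound the absolute off-diagonal row sums of $Q$. Suppose that each scalar proximal mapping has at most $q$ jumps, of total height at most $a$, and has slope at most $1/(3\rho)$ elsewhere. Let the $b_i$ be independent, with unimodal densities bounded by $\phi$ and with arbitrary unknown locations. Our results are as follows.

1. If $q^2\phi\rho a$ is below an absolute constant, a global minimizer is identified exactly in polynomial time with high probability (Theorem 2.1).
2. If the noise or the domain of the penalty is bounded, there is an explicit sufficient condition (Theorem 2.2). For binary variables it is $\phi\rho a<1$.
3. For Gaussian or uniform noise, the problem is hard for every such penalty as soon as $\phi\rho$ times its largest jump exceeds $1$ (Theorem 3.1). Thus the binary threshold is exact. For the $\ell_0$ penalty with uniform noise, the two bounds agree up to a factor $1-O(\rho)$.

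We also show that, for a fixed penalty and noise level, unit PDNM steps alone have an expected limiting optimality gap of $O(\rho^2n)$. The PGM with standard step sizes can have a gap of order $n$ even when $Q$ is diagonal.

After reviewing related works and preliminaries, we present and analyze the method in Section 2. Section 3 proves the hardness result, Section 4 treats specific penalties, and Section 5 concludes. A combinatorial lemma is proved in the appendix.

### 1.1 Related works

Regression with concave penalties is strongly NP-hard [2]. Descent methods usually guarantee stationarity or coordinate-wise optimality [1, 3]. Statistical analyses such as [4] bound the estimation error of stationary points for weakly convex penalties. Known polynomial-time exact algorithms for quadratic problems with indicator variables exploit special signs or sparsity in the data, such as M-matrices [5], block structure [6] or trees [7]. We assume no sign or sparsity pattern.

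Our model is that of smoothed analysis [8]. Beier and Vöcking [9] characterized the binary linear problems that become tractable under inverse-polynomial noise, and Lemma 1.2(iii) is a crude form of their isolation argument.

The closest work is by Gamarnik, Goldberg and Weber [10]. They obtained near-optimal solutions of random decision networks with finite action sets and bounded degree, under degree-dependent conditions. Helmuth et al. [11] gave counting and sampling algorithms for Ising models with strong random fields on bounded-degree and sparse random graphs. Our results give exact minimizers, allow continuous variables and arbitrary degree, and come with a matching hardness bound.

The expansion over self-avoiding paths in Lemma 2.4 follows the cavity recursions of [10] and Weitz [12]. We extend it to all moments. The appendix uses the edge strengths of Benczúr and Karger [13]. Counting clusters by spanning trees is a standard device from statistical mechanics.

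### 1.2 Notation and Preliminaries

Absolute values and inequalities of vectors and matrices are entrywise. For $C\subset[n]$, the vector $\Delta_C$ agrees with $\Delta$ on $C$ and vanishes elsewhere. For other vectors, a set subscript denotes a subvector.

After replacing $x$ by $D^{1/2}x$, we have $Q=I+J$ with $J_{ii}=0$. Define

$$\psi_i(z):=\max_x\{zx-\tfrac12x^2-g_i(x)\},$$

and let $T_i(z)=\operatorname{prox}_{g_i}(z)$ be the set of maximizers. The unit step of the PDNM is

$$x^{s+1}\in T(b-Jx^s).\tag{2}$$

We assume the following in the scaled variables, except in Section 3, which has its own hypotheses.

**(A1)** Outside at most $q$ points $\theta_{i1}<\theta_{i2}<\cdots$, the mapping $T_i$ is single-valued and
$$T_i(z)=U_i(z)+\sum_j a_{ij}\mathbf 1[z>\theta_{ij}],$$
where $a_{ij}>0$ and $U_i$ is nondecreasing and $K$-Lipschitz. At least one jump is present. We put $a:=\max_i\sum_ja_{ij}$ and $a_{\min}:=\min_{i,j}a_{ij}$.

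**(A2)** We have $\max_i\sum_j|J_{ij}|\le\rho$, where $0<\rho<1$ and $K\rho\le1/3$.

**(A3)** The $b_i$ are independent and have unimodal densities bounded by $\phi$.

The algorithm knows these parameters and the jumps, and it can evaluate $T_i$ and $g_i$. Running time counts these evaluations and arithmetic operations.

We first separate the jumps from the continuous part. Let $\mathcal P_i$ consist of $0$ and the partial sums $a_{i1}+\dots+a_{ij}$. Set $c_i(0):=0$ and $c_i(a_{i1}+\dots+a_{ij}):=a_{i1}\theta_{i1}+\dots+a_{ij}\theta_{ij}$. Then

$$\psi_i(z)=\tilde\psi_i(z)+\max_{p\in\mathcal P_i}\{pz-c_i(p)\},\qquad \tilde\psi_i'=U_i.$$

Let $h_i$ be the convex conjugate of $\tilde\psi_i$. It is $1/K$-strongly convex, and its domain is a single point if $K=0$. For a *pattern* $p\in\mathcal P:=\prod_i\mathcal P_i$, define

$$H(u,p):=\sum_i\{h_i(u_i)+c_i(p_i)\}-b^\top(u+p)+\frac12(u+p)^\top J(u+p),\qquad \Phi(p):=\min_uH(u,p).$$

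By (A2), the minimization in $u$ is strongly convex. Its solution $u(p)$ is determined by

$$u(p)=U(z(p)),\qquad z(p)=b-Jx(p),\qquad x(p):=u(p)+p.\tag{3}$$

These equations have a unique solution for every $p\in\mathbb R^n$. The unit diagonal Newton step for this auxiliary problem is

$$u^{s+1}=U(b-J(u^s+p)).\tag{4}$$

It is a contraction with ratio $1/3$ in the $\ell_2$ and $\ell_\infty$ norms. Since $J(u^{s+1}-u^s)$ is a subgradient of $H(\cdot,p)$ at $u^{s+1}$,

$$H(u^{s+1},p)-\Phi(p)\le9^{-s}\|u^1-u^0\|_2^2.\tag{5}$$

The values of $H$ along (4) are computable from $h_i(U_i(z))=zU_i(z)-\tilde\psi_i(z)$.

The next lemma relies on the metric being exactly the Hessian diagonal.

**Lemma 1.1.** *If $p$ minimizes $\Phi$ over $\mathcal P$, then $x(p)$ is a global minimizer of (1).*

*Proof.* Let $\hat h_i(x):=\min\{h_i(u)+c_i(p)\mid u+p=x,\ p\in\mathcal P_i\}$. Both $\hat h_i$ and $g_i+\frac12(\cdot)^2$ have conjugate $\psi_i$. Because $J_{ii}=0$, minimization over $x_i$ alone involves either function only through $-\psi_i(b_i-(Jx)_i)$. Exchanging the two functions one coordinate at a time therefore gives $\min\Phi=\min F$.

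Let $(u,p)$ minimize $H$, and put $z=z(p)$ and $x=x(p)$. Then $(u_i,p_i)$ maximizes $z_i(u_i+p_i)-h_i(u_i)-c_i(p_i)$. Hence $x_i$ is a one-sided limit of $T_i$ at $z_i$. The graph of $T_i$ is closed, so

$$x_i=U_i(z_i)+p_i\in T_i(z_i).\tag{6}$$

It follows that $g_i(x_i)+\frac12x_i^2=z_ix_i-\psi_i(z_i)=h_i(u_i)+c_i(p_i)$, and thus $F(x)=\Phi(p)$. ∎

The derivation of (6) uses only optimality with respect to $(u_i,p_i)$. Next, put

$$G:=(I-K|J|)^{-1}|J|+\frac\rho n\mathbf 1\mathbf 1^\top.$$

This matrix is symmetric, its entries are at least $\rho/n$, and its row sums are at most $\frac52\rho$.

**Lemma 1.2.**

*(i) The difference $\zeta(z,\Delta):=z(p+\Delta)-z(p)$ depends only on $z=z(p)$ and $\Delta$. It satisfies $|\zeta|\le G|\Delta|$ and $\|\zeta\|_\infty\le\frac32\rho\|\Delta\|_\infty$. It is $\frac12$-Lipschitz in $z$ for the $\ell_\infty$ norm.*

*(ii) Whenever the arguments of $\Phi$ are patterns,*

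$$\Phi(p+\Delta)-\Phi(p)=\sum_i\{c_i(p_i+\Delta_i)-c_i(p_i)\}-\Delta^\top z-\int_0^1\Delta^\top\zeta(z,\tau\Delta)\,d\tau.\tag{7}$$

*If $\Delta$ and $\Delta'$ have disjoint supports, then*

$$|\Phi(p+\Delta+\Delta')-\Phi(p+\Delta)-\Phi(p+\Delta')+\Phi(p)|\le|\Delta|^\top G|\Delta'|.\tag{8}$$

*(iii) For distinct patterns $p,p'$, the set of $b$ with $\Phi(p)=\Phi(p')$ is Lebesgue null. Moreover, $\Pr(|\Phi(p')-\Phi(p)|\le\varepsilon)\le4\phi\varepsilon/a_{\min}$ for every $\varepsilon>0$.*

*Proof.* (i) By (3), $\zeta$ is the unique solution of $\zeta=-J(U(z+\zeta)-U(z)+\Delta)$. Thus $|\zeta|\le K|J||\zeta|+|J||\Delta|$, which gives both bounds. If $z$ changes by $d$ and $\zeta$ changes by $d'$, then $d'=-J((W'-W)d+W'd')$ for diagonal matrices $W,W'$ with entries in $[0,K]$. Hence $\|d'\|_\infty\le\frac13(\|d\|_\infty+\|d'\|_\infty)$.

(ii) The function $\Phi(p)-\sum_ic_i(p_i)$ is defined for all $p\in\mathbb R^n$. By the envelope theorem, its gradient is $-z(p)$. Integration gives (7). The expression inside the absolute value in (8) equals $-\int_0^1\Delta^\top\{z(p+\Delta'+\tau\Delta)-z(p+\tau\Delta)\}d\tau$, so (i) applies.

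(iii) Choose $i$ maximizing $|p_i'-p_i|$. The derivative of $\Phi(p')-\Phi(p)$ in $b_i$ is $x_i(p)-x_i(p')$. By (i), $\|u(p')-u(p)\|_\infty\le\frac12|p_i'-p_i|$. The derivative therefore has a fixed sign and modulus at least $a_{\min}/2$. ∎

## 2 Global Proximal Diagonal Newton Method

We release the jumps one coordinate at a time. Let $\mathcal P^t:=\{p\in\mathcal P\mid p_i=0\text{ for }i>t\}$, and let $p^t$ be the almost surely unique minimizer of $\Phi$ over $\mathcal P^t$. Then $p^0=0$, and $p^n$ solves (1).

We will show that $p^t$ and $p^{t-1}$ differ in only logarithmically many coordinates. Trying all changes of that size would still take $n^{\Theta(\log n)}$ time, and for dense $Q$ there is no sparse graph to guide the search. We instead assemble each change from parts that have almost no effect on $\Phi$.

Fix a stage $t$ and the current pattern $p$. A *move* is a nonzero $\Delta$ with $p+\Delta\in\mathcal P^t$. Its *energy* is $E(\Delta):=\Phi(p+\Delta)-\Phi(p)$. Give the complete graph on $S=\operatorname{supp}\Delta$ the weights

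$$A_{ij}:=|\Delta_i|G_{ij}|\Delta_j|,$$

and write $A(C,C')$ for the total weight between two disjoint sets.

If $|S|\ge2$, a fixed deterministic routine computes a minimum cut $S=C\cup C'$. We label the parts so that $t\notin C$ when $t\in S$, and so that $|C|\le|C'|$ when $t\notin S$, with ties broken by a fixed rule. We call $(\Delta_C,\Delta_{C'})$ the *split* of $\Delta$. The *score* is $\operatorname{sc}(\Delta):=1$ if $|S|=1$, and otherwise

$$\operatorname{sc}(\Delta):=\operatorname{sc}(\Delta_C)\operatorname{sc}(\Delta_{C'})\max\Big\{1,\frac{|E(\Delta_C)|}{A(C,C')}\Big\}.$$

Let $m=|S|$. Recursive splitting gives a binary tree with $m-1$ internal nodes $\nu$. Let $C_\nu$ be the part labeled $C$ at $\nu$, let $\lambda_\nu$ be the weight of the cut at $\nu$, and put $d_\nu:=A(C_\nu,S\setminus C_\nu)\ge\lambda_\nu$. Lemma A.1 provides an absolute constant $\Gamma\ge2$ such that

$$\prod_\nu\frac{d_\nu}{\lambda_\nu}\le\Gamma^{m-1},\qquad\prod_\nu\lambda_\nu\le\operatorname{st}_A(S).\tag{9}$$

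Here $\operatorname{st}_A(S)$ is the sum, over spanning trees of $S$, of the products of their edge weights.

**Algorithm 1** (Global proximal diagonal Newton method)

> **Input:** an integer $k\ge1$ and $\delta\in(0,1)$. Set $p=0$. Compute all energies by (4), with error at most
> $$\eta:=\min\Big\{\frac{\rho a_{\min}^2}{4n},\ \frac{\delta a_{\min}}{32\phi(q+1)^{2n}}\Big\}.$$
> **For** $t=1,\dots,n$:
> 1. Start a new list with every move supported on a single index $i$ such that $i=t$ or its computed energy has modulus at most $3\rho a|\Delta_i|$.
> 2. For $m=2,\dots,k$, examine all pairs of listed moves with disjoint supports of total size $m$. List their sum if the pair is its split and its computed score is at most $\Gamma^{2k}$.
> 3. Among $0$ and the listed moves, add to $p$ one with the least computed energy.
>
> **Output:** $p$.

By (5), one energy evaluation takes $O(n\log(q+1))$ steps, plus a term logarithmic in $1/\delta$ and the scale of the data. Only listed moves and single-coordinate moves need to be evaluated. The running time is therefore polynomial whenever the lists have polynomial length. Once $p^n$ is known, (4) yields the global minimizer $x(p^n)$ at linear rate $1/3$.

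Call a move *$L$-regular* if $\operatorname{sc}(\Delta)\le L$ and $|E(\Delta_{\{i\}})|\le\frac{13}4\rho a|\Delta_i|$ for all $i\in S\setminus\{t\}$. Let $S^t$ be the support of $\Delta^t:=p^t-p^{t-1}$.

**Lemma 2.1.** *Suppose that stage $t$ starts from $p^{t-1}$. Every listed move is $\Gamma^{3k}$-regular. If $\Delta^t\ne0$, then $t\in S^t$, the move $\Delta^t$ is $\Gamma^{|S^t|-1}$-regular, and it is listed provided that $|S^t|\le k$.*

*Proof.* Every cut has weight at least $\rho a_{\min}^2/n$. Evaluation errors therefore change each factor of a score by a factor of at most $2$. Also $\eta\le\frac14\rho a|\Delta_i|$ whenever $\Delta_i\neq0$. This proves the first claim.

Write $\Delta=\Delta^t$ and $S=S^t$. If $t\notin S$, then $p^t\in\mathcal P^{t-1}$, which forces $\Delta=0$. For nonempty $C\subset S\setminus\{t\}$, optimality of $p^{t-1}$ gives $E(\Delta_C)\ge0$. Optimality of $p^t$ gives $E(\Delta)\le E(\Delta_{S\setminus C})$. With (8), we obtain

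$$0\le E(\Delta_C)\le A(C,S\setminus C).$$

Thus $\operatorname{sc}(\Delta)\le\prod_\nu d_\nu/\lambda_\nu\le\Gamma^{|S|-1}$, and $|E(\Delta_{\{i\}})|\le\frac52\rho a|\Delta_i|$ for $i\ne t$. If $|S|\le k$, every leaf of the splitting tree passes Step 1. Every other node has computed score at most $(2\Gamma)^k\le\Gamma^{2k}$. By induction on size, all nodes are listed. ∎

To count regular moves, we must account for the dependence of $p^{t-1}$ on all the noise. The next lemma does so.

**Lemma 2.2.** *Fix $0\le t\le n$, a set $R\subset[n]$, and $\pi\in\prod_{i\in R}\mathcal P_i$. Let $\mathcal Z\subset\mathbb R^n$ be a Borel set on which each $z_i$, $i\in R$, stays in a fixed interval of length $8\rho a$. Suppose that every slice of $\mathcal Z$ obtained by fixing the coordinates outside $R$ has Lebesgue measure at most $v$. Then*

$$\Pr\big(p^t_R=\pi,\ z(p^t)\in\mathcal Z\big)\le v\,\big(\phi e^{3\phi\rho a}\big)^{|R|}.$$

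*Proof.* Let $N=[n]\setminus R$, and let $\mu=\prod_i\mu_i$ be the density of $b$. For each pattern $p$, the map $\Theta_p(z):=z+J(U(z)+p)$ is a bi-Lipschitz bijection that sends $z(p)$ to $b$. Let $O_p$ be the set of $z$ for which $p$ is optimal in $\mathcal P^t$ when $b=\Theta_p(z)$. The probability in question equals

$$\sum_{p\in\mathcal P^t:\,p_R=\pi}\ \int_{\mathcal Z\cap O_p}\mu(\Theta_p(z))\det(I+JU'(z))\,dz.\tag{10}$$

Consider the stage-$t$ problem on the coordinates $N$ alone, with matrix $J_{NN}$. Define $\Theta'_{p_N}$ and $O'_{p_N}$ for it in the same way. We bound the three ingredients of (10) by quantities that do not involve $z_R$.

First, let $z\in O_p$ and $x=U(z)+p$. Freezing $(u_R,p_R)$ shows that $p_N$ is optimal for the smaller problem with linear term

$$b':=b_N-J_{NR}x_R=\Theta'_{p_N}(z_N).$$

Hence $z_N\in O'_{p_N}$.

Second, put $W=U'(z)$. The matrix $I+W^{1/2}JW^{1/2}$ is positive definite with unit diagonal. The inequalities of Fischer and Hadamard give $\det(I+JW)\le\det(I+J_{NN}W_{NN})$, which is the Jacobian of $\Theta'_{p_N}$.

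Third, each $x_i$ with $i\in R$ stays in a fixed interval of length $8K\rho a\le3a$. For $l\in N$, the shift $(J_{NR}x_R)_l$ therefore stays in a fixed interval $I_l$ of length $3a\sum_{i\in R}|J_{li}|$. Put $\mu_l^+(y):=\sup_{s\in I_l}\mu_l(y+s)$. Then

$$\mu(\Theta_p(z))\le\phi^{|R|}\prod_{l\in N}\mu_l^+(b_l'),$$

and unimodality gives $\int\mu_l^+\le1+\phi|I_l|$.

Now integrate over $z_R$, which contributes at most $v$, and change variables from $z_N$ to $b'$. By Lemma 1.2(iii), the sets $\Theta'_{p_N}(O'_{p_N})$ overlap only in null sets. Thus (10) is at most $v\phi^{|R|}\prod_l(1+\phi|I_l|)$. Finally, $\sum_l|I_l|\le3\rho a|R|$. ∎

**Lemma 2.3.** *Let $\beta:=320\,\Gamma q^2\phi\rho a\,e^{3\phi\rho a}$. Fix $t,j\in[n]$, $m\ge1$ and $L\ge1$. The expected number of $L$-regular moves from $p^{t-1}$ whose support has size $m$ and contains $j$ is at most $2q^2L^2\beta^{m-1}$.*

*Proof.* The case $m=1$ is immediate. Let $m\ge2$, and fix the support $S$, the values $\pi$ of $p^{t-1}$ on $S$, and $\Delta$. For each $S$ there are at most $(2q^2)^m$ choices of $(\pi,\Delta)$. These choices determine the splitting tree.

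Exactly one index $i_0\in S$ belongs to no $C_\nu$, and $i_0=t$ if $t\in S$. Put $R=S\setminus\{i_0\}$. By (7), regularity is a condition on $z=z(p^{t-1})$ alone. Let $\mathcal Z$ be the set where it holds.

For $i\in R$, the integral in (7) for $\Delta_{\{i\}}$ has modulus at most $\frac34\rho a|\Delta_i|$. Regularity therefore confines $z_i$ to a fixed interval of length $8\rho a$. It remains to bound the slices of $\mathcal Z$.

For $i\in R$, define

$$y_i:=E(\Delta_{\{l\in R:\,l\le i\}})-E(\Delta_{\{l\in R:\,l<i\}}).$$

By Lemma 1.2, $-y_i/\Delta_i$ is the sum of $z_i$, a constant, and an average of functions $\zeta_i(z,\cdot)$. With the other coordinates fixed, the map $z_R\mapsto(-y_i/\Delta_i)_{i\in R}$ is thus the identity plus a $\frac12$-Lipschitz map in the $\ell_\infty$ norm. Its inverse increases measure by at most $2^{m-1}$.

Put $Y_\nu:=\sum_{i\in C_\nu}y_i$. The linear map $y\mapsto Y$ preserves measure. Indeed, each $C_\nu$ has exactly one element lying in no smaller $C_{\nu'}$, so the matrix is triangular with unit diagonal after reordering.

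Telescoping $E(\Delta_{C_\nu})$ in increasing order of indices and applying (8) to each term gives $|Y_\nu-E(\Delta_{C_\nu})|\le d_\nu$. Since $d_\nu\ge\lambda_\nu$, on $\mathcal Z$ we have

$$\prod_\nu\max\{1,|Y_\nu|/(2d_\nu)\}\le\operatorname{sc}(\Delta)\le L.$$

The set of such $Y$ has measure at most

$$L^2\prod_\nu\int_{\mathbb R}\max\{1,|s|/(2d_\nu)\}^{-2}ds=L^2\prod_\nu8d_\nu.$$

By (9), every slice of $\mathcal Z$ therefore has measure at most

$$L^2(16\Gamma)^{m-1}\frac{\operatorname{st}_A(S)}{\prod_{i\in R}|\Delta_i|}\le L^2(16\Gamma a)^{m-1}\operatorname{st}_G(S).$$

For the last inequality, root each spanning tree at $i_0$ and cancel $|\Delta_i|$ on the edge from $i$ to its parent.

There are at most $4^{m-1}$ rooted plane trees with $m$ vertices. For each, label the root $j$ and sum over the other labels, starting at the leaves. This gives

$$\sum_{S\ni j,\ |S|=m}\operatorname{st}_G(S)\le(10\rho)^{m-1}.$$

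Applying Lemma 2.2 and summing over $(S,\pi,\Delta)$ proves the claim. ∎

These lemmas reduce the analysis to a bound on $|S^t|$. Suppose that

$$\Pr(|S^t|>k)\le\frac\delta{4n}\quad\text{for every }t.\tag{11}$$

By Lemma 1.2(iii), the values of $\Phi$ at distinct patterns all differ by more than $2\eta$, except with probability $\delta/4$. If this holds and all $|S^t|\le k$, Lemma 2.1 shows inductively that stage $t$ ends at $p^t$. Lemma 2.3 and Markov's inequality then show that, with probability at least $1-\delta$, Algorithm 1 returns $p^n$ and lists at most

$$\frac{8q^2n^2\Gamma^{6k}}\delta\sum_{m=1}^k\beta^{m-1}\tag{12}$$

moves in total.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that (A1)–(A3) hold and $q^2\phi\rho a\le c_0$. Let $k$ be the least integer with $\Gamma^{6k}\ge16q^2n/\delta$. With probability at least $1-\delta$, Algorithm 1 lists $O(q^4n^3/\delta^2)$ moves and returns a pattern $p$ for which $x(p)$ is a global minimizer of (1).*

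*Proof.* Choose $c_0$ so that $\beta\le\Gamma^{-8}$. Lemma 2.1 and Lemma 2.3, with $j=t$ and $L=\Gamma^{m-1}$, give

$$\Pr(|S^t|>k)\le2q^2\sum_{m>k}(\Gamma^2\beta)^{m-1}\le4q^2\Gamma^{-6k}.$$

Thus (11) holds. The conclusion follows from (12) and Lemma 1.1. ∎

### 2.1 An explicit threshold

The bound (12) is polynomial for every bounded $\beta$, as long as $k$ is logarithmic. The constant $c_0$ was needed only for (11). We now establish (11) under an explicit condition.

Suppose that each $b_i$ is supported on an interval of length $\ell\in(0,\infty]$. Define

$$w:=\frac{\ell+\rho a}{1-K\rho},\qquad r:=\max_i\sup\{|x-x'|\mid x\in T_i(z),\ x'\in T_i(z'),\ |z-z'|\le w\}.\tag{13}$$

The number $r$ is finite if the noise or the domains of the $g_i$ are bounded. Every jump is at most $r$, so $a\le qr$.

**Lemma 2.4.** *If $\phi\rho r\le\vartheta<1$, then $\Pr(|S^t|>k)\le C\exp(-cka_{\min}/r)$, where $c,C>0$ depend only on $\vartheta$ and $q$.*

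*Proof.* **Step 1: reduction to a box.** By (3), $z(p)$ varies by at most $w$ in the $\ell_\infty$ norm as $p$ and $b$ vary. Apply (6) for $i<t$, and use $x_i=U_i(z_i)$ for $i>t$. It follows that $x(p^{t-1})$ and $x(p^t)$ lie in a deterministic compact box $\prod_iI_i$, with $|I_i|=r$ for $i\ne t$ and $|I_t|=(q+1)r$.

Let $f_i$ be the restriction to $I_i$ of $\hat h_i$ if $i<t$, and of $h_i$ if $i>t$. Consider

$$\sum_{i\ne t}\{f_i(x_i)-b_ix_i\}+\frac12x^\top Jx.\tag{14}$$

To *pin* coordinate $i$ means to fix it at a point of $I_i$ and drop its separable term. Each of $x(p^{t-1})$ and $x(p^t)$ minimizes (14) with coordinate $t$ pinned at its own value.

Let $P\ni t$ and $B$ be disjoint sets, pin $B$ at $y$, and let $j\notin P\cup B$. Let $\omega_j(P,y)$ be the diameter of the set of $j$-th coordinates of all minimizers of (14), over all ways of pinning $P$. By compactness it is upper semicontinuous in $(b,y)$, and hence measurable. We write $\omega_j(P)$ when $B=\emptyset$, and set

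$$\Omega(P):=\frac1r\Big(\sum_{i\in P}|I_i|+\sum_{j\notin P}\omega_j(P)\Big).$$

The variable $\Omega(P)$ does not depend on $b_P$. It is also nondecreasing in $P$, since a minimizer remains a minimizer when further coordinates are pinned at their current values.

For $i<t$, both $p_i$ and $U_i(z_i)$ in (6) are monotone in $z_i$. A change in $p_i$ therefore changes $x_i$ by at least $a_{\min}$. Hence

$$|S^t|\,a_{\min}\le r\,\Omega(\{t\}).\tag{15}$$

**Step 2: integration over one coordinate.** We claim that

$$\int_{\mathbb R}\omega_j(P,y)\,db_j\le\int_{I_j}\Big\{\sum_{l\in P}|J_{jl}||I_l|+\sum_{l\notin P\cup B\cup\{j\}}|J_{jl}|\,\omega_l(P,(y,s))\Big\}ds,\tag{16}$$

where $(y,s)$ additionally pins $j$ at $s$.

For a given pinning of $P$, minimize (14) over all free coordinates other than $j$. The result has the form $f_j(s)-b_js+V(s)$, where $V$ is concave, Lipschitz and independent of $b_j$. For almost every $s$, we have $V'(s)=(Jx)_j$ at any corresponding minimizer $x$.

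Let $v_+(s)$ and $v_-(s)$ be the supremum and infimum of $(Jx)_j$ over all pinnings of $P$ and all such minimizers. Their difference is at most the expression in braces in (16). Let $V_\pm$ be primitives of $v_\pm$, and put

$$\Psi_\pm(b_j):=\max_s\{b_js-f_j(s)-V_\pm(s)\}.$$

For almost every $b_j$, the maximizers are unique and equal $\Psi_\pm'(b_j)$. Both $V_+-V$ and $V-V_-$ are nondecreasing. Consequently, every minimizer of $f_j(s)-b_js+V(s)$ lies between $\Psi_+'(b_j)$ and $\Psi_-'(b_j)$. Thus $\omega_j(P,y)\le(\Psi_--\Psi_+)'(b_j)$ almost everywhere.

The function $\Psi_--\Psi_+$ takes values between the minimum and maximum of $V_+-V_-$ on $I_j$. Its derivative therefore integrates to at most $\int_{I_j}(v_+-v_-)$. This proves (16).

**Step 3: moments.** To bound $\mathbb E[\Omega(P)^m\omega_j(P)]$, replace $\Omega(P)$ by the larger $\Omega(P\cup\{j\})$. This variable is independent of $b_j$, so we may integrate over $b_j$ using (16) and the density bound. In each resulting term containing $\omega_l$, enlarge the set by $l$ and repeat. The process ends after at most $n$ rounds and gives

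$$\mathbb E[\Omega(P)^m\omega_j(P)]\le\sum(\phi r)^L|J_{j_1j_2}|\cdots|J_{j_Ll}|\,|I_l|\ \mathbb E\big[\Omega(P\cup\{j_1,\dots,j_L\})^m\big].$$

The sum runs over $L\ge1$, distinct indices $j_1=j,j_2,\dots,j_L$ outside $P$, and $l\in P$. After summation over $j$, the coefficients for a given $L$ total at most $\vartheta^Lr(|P|+q)$.

Let $M_m(s)$ be the maximum of $\mathbb E[\Omega(P)^m]$ over $P\ni t$ with $|P|+q\le s$. We have shown that

$$M_{m+1}(s)\le s\sum_{L\ge0}\vartheta^LM_m(s+L),\qquad M_0=1.$$

Put $\alpha:=\frac12\log(1/\vartheta)$. Iterating and using $x^m\le m!\,\alpha^{-m}e^{\alpha x}$ yields

$$M_m(s)\le\sum_{L_1,\dots,L_m\ge0}\vartheta^{\sum L_i}\Big(s+\sum L_i\Big)^m\le\frac{m!\,e^{\alpha s}}{\{\alpha(1-\sqrt\vartheta)\}^m}.$$

With $c=\frac12\alpha(1-\sqrt\vartheta)$, we obtain $\mathbb E\,e^{c\Omega(\{t\})}\le2e^{\alpha(q+1)}$. The claim follows from (15) and Markov's inequality. ∎

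**Theorem 2.2.** *Suppose that (A1)–(A3) hold and $\phi\rho r\le\vartheta<1$. There is a constant $C$, depending only on $\vartheta$, $q$ and an upper bound on $r/a_{\min}$, with the following property. For a suitable $k\le C\log(2n/\delta)$, with probability at least $1-\delta$, Algorithm 1 lists at most $(2n/\delta)^C$ moves and returns a pattern $p$ for which $x(p)$ is a global minimizer of (1).*

*Proof.* Lemma 2.4 gives (11) with such a $k$. Since $\phi\rho a\le q\phi\rho r\le q$, the number $\beta$ is bounded in terms of $q$. Apply (12) and Lemma 1.1. ∎

### 2.2 PDNM without the search

Lemma 2.2 also bounds the error of the plain diagonal Newton iteration.

**Proposition 2.1.** *Under (A1)–(A3), the iterates (2), from any starting point, satisfy*

$$\mathbb E\Big[\limsup_{s\to\infty}F(x^s)-\min F\Big]\le45\,q^2\phi a^3e^{3\phi\rho a}\rho^2n.$$

*Proof.* Let $x^*=x(p^n)$, $z^*=z(p^n)$ and $z^s=b-Jx^s$. We have $\|z^{s+1}-z^*\|_\infty\le\frac13\|z^s-z^*\|_\infty+\rho a$, so eventually $\|z^s-z^*\|_\infty<2\rho a$.

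Let $M$ count the $i$ for which $z_i^*$ is within $2\rho a$ of some $\theta_{ij}$. Lemma 2.2 with $|R|=1$ gives $\mathbb EM\le8q^2\phi\rho a\,e^{3\phi\rho a}n$. For large $s$,

$$\|x^{s+1}-x^*\|_2\le\tfrac13\|x^s-x^*\|_2+a\sqrt M.$$

Hence $\limsup_s\|x^s-x^*\|_2\le\frac32a\sqrt M$. Since $x^{s+1}$ minimizes $F(x)-\frac12(x-x^s)^\top J(x-x^s)$,

$$F(x^{s+1})-F(x^*)\le\frac\rho2\big(\|x^{s+1}-x^s\|_2^2+\|x^*-x^s\|_2^2\big).$$

The limit superior of the right side is at most $\frac{45}8\rho a^2M$. ∎

The PGM with step sizes at most $2/\lambda_{\max}(Q)$ has no such guarantee. In the original variables, take $Q=\operatorname{diag}(1,\dots,1,4)$, the penalty $\frac12\|x\|_0$, a standard Gaussian $b$, and $x^0=0$. Every coordinate $i<n$ with $1.1<b_i<1.4$ remains zero and contributes at least $0.1$ to the gap. The expected gap is of order $n$, whereas one unit PDNM step is optimal.

The search in Algorithm 1 cannot simply be dropped. Take $x\in\{0,1\}^2$, $J_{12}=-\rho$, and $b_1,b_2\in(\frac12-\frac\rho4,\frac12)$. The origin is a fixed point of (2), but $F(1,1)<F(0,0)-\rho/2$. With $n/2$ such blocks and fixed Gaussian noise, a positive fraction of the blocks behave in this way.

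## 3 Hardness with less noise

In this section, an algorithm receives a rational $Q$ and may read polynomially many digits of $b$. It *succeeds* if, with probability at least $2/3$, it outputs a global minimizer to within $1/n$ in every coordinate.

**Theorem 3.1.** *Fix $\rho\in(0,1)$ and a scalar penalty $g_0$ satisfying (A1), with largest jump $a_{\max}$. Fix a centered Gaussian or uniform law with a rational scale parameter and maximal density $\phi$. Suppose that $\phi\rho a_{\max}>1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm succeeds on all instances with $g_i=g_0$, $\max_i\sum_j|J_{ij}|\le\rho$ and $b_i=\bar b_i+\xi_i$, where $\bar b$ is rational and the $\xi_i$ are independent with this law.*

*Proof.* Let $\psi$ and $T$ correspond to $g_0$, and put $\Psi(z):=\mathbb E\,\psi(z+\xi)$. This function is continuously differentiable, and $\Psi(z)\le z^2/2+O(1)$. The Lipschitz constant of $\Psi'$ is at least $\phi a_{\max}$.

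Choose a rational $\alpha$ with $1/(\phi a_{\max})<\alpha<\rho$. The function $\alpha y^2/2-\Psi(\alpha y)$ is nonconvex and grows quadratically. Some supporting line therefore touches it at two or more points. After a translation, there is $\mu$ such that

$$W(y):=\alpha y^2/2-\Psi(\mu+\alpha y)$$

has at least two global minimizers. Let $\bar y\pm d$ be the extreme ones, and let $W_0=\min W$.

Take a graph with $m$ vertices, edge set $\mathcal E$, degrees between $1$ and $3$, and maximum cut size $\mathrm{OPT}$. Maximum cut is APX-hard on such graphs [14]. Thus, for some $\gamma_0>0$, finding a cut of size at least $\mathrm{OPT}-\gamma_0m$ is NP-hard.

Replace each vertex by a block of $N=m^3$ coordinates. For $i\neq j$, put $J_{ij}=-\alpha/N$ within a block, $J_{ij}=\varepsilon/N$ between adjacent blocks, and $J_{ij}=0$ otherwise. Here $\varepsilon>0$ is a small rational constant with $\alpha+3\varepsilon\le\rho$. In block $v$, set $\bar b_i=\mu+\varepsilon\bar y\deg(v)$. If $y_v$ is the mean of $x$ over block $v$, then, up to an additive constant,

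$$\frac{F(x)}N=\sum_ve_v+\varepsilon\sum_{uv\in\mathcal E}(y_u-\bar y)(y_v-\bar y)+\frac{\alpha\|x\|_2^2}{2N^2},\tag{17}$$

where

$$e_v:=\frac1N\sum_{i\in v}\{g_0(x_i)+\tfrac12x_i^2-(\mu+\xi_i)x_i\}-\frac\alpha2y_v^2.$$

Let $X_v(z):=N^{-1}\sum_{i\in v}\psi(z+\xi_i)-\Psi(z)$. By (A1), the variance of $T(z+\xi)$ is bounded uniformly in $z$. Therefore

$$\mathbb E\sup_z\frac{|X_v(z)|}{1+z^2}\le\mathbb E|X_v(0)|+\int\frac{\mathbb E|X_v'(z)|}{1+z^2}dz=O(N^{-1/2}).$$

Since $m/\sqrt N\to0$, the following estimates hold for all blocks with probability tending to one. Fenchel's inequality at $\mu+\alpha y_v+\xi_i$ gives, for all $x$,

$$e_v\ge W(y_v)-o(1)(1+y_v^2).\tag{18}$$

For an upper bound on the minimum, encode a maximum cut by $y_v^\circ\in\{\bar y\pm d\}$, and take $x_i\in T(\mu+\alpha y_v^\circ+\xi_i)$. Since $W'(y_v^\circ)=0$, we have $\Psi'(\mu+\alpha y_v^\circ)=y_v^\circ$. Chebyshev's inequality gives $y_v=y_v^\circ+o(1)$, and hence $e_v=W_0+o(1)$. The last term of (17) is $o(m)$ at this point. The minimum of (17) is thus at most

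$$mW_0+\varepsilon d^2(|\mathcal E|-2\,\mathrm{OPT})+o(m).\tag{19}$$

For a lower bound, let $\hat y_v$ be the projection of $y_v-\bar y$ onto $[-d,d]$, and put $s_v:=|y_v-\bar y-\hat y_v|$. Projection changes the edge sum in (17) by at most $\sum_v(3ds_v+\frac32s_v^2)$.

Fix $\gamma>0$. The function $W-W_0$ is positive outside $[\bar y-d,\bar y+d]$ and grows quadratically. For sufficiently small $\varepsilon$, we therefore have

$$\tfrac12(W(y_v)-W_0)+\varepsilon\gamma\ge\varepsilon(3ds_v+\tfrac32s_v^2)\quad\text{for all }y_v.$$

The other half of $W-W_0$ absorbs the error in (18), up to $o(1)$. Hence (17) is at least $mW_0+\varepsilon\sum_{uv\in\mathcal E}\hat y_u\hat y_v-\varepsilon\gamma m-o(m)$. Comparing with (19), every global minimizer satisfies

$$\sum_{uv\in\mathcal E}\hat y_u\hat y_v\le d^2(|\mathcal E|-2\,\mathrm{OPT})+2\gamma m$$

for large $m$. The left side is affine in each $\hat y_v$. We can thus round the $\hat y_v$ to $\pm d$ one at a time without increasing it. This gives a cut of size at least $\mathrm{OPT}-\gamma m/d^2$. Take $\gamma=\gamma_0d^2/2$.

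Finally, replace $\bar b_i$, $\bar y$ and $d$ by fixed, sufficiently accurate rationals. The first replacement adds an arbitrarily small multiple of $\sum_v(1+y_v^2)$ to the errors, which is absorbed as before. The other replacements and the output error change the rounded edge sum by an arbitrarily small multiple of $m$. The required digits of the noise can be sampled in polynomial time with negligible error. A successful algorithm would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 4 Thresholds for some nonconvex functions

Assumption (A1) holds with $K=1$ and $q=2$ for the $\ell_0$ penalty and for the capped $\ell_1$ norm, whose proximal mapping is given in [1, Section 3]. It holds with $K=0$ for indicators of finite sets with at least two points.

In the next two corollaries, the penalty, $\rho$ and the noise law are fixed. *Tractable* means that Algorithm 1 identifies a global minimizer in polynomial time with probability at least $1-\delta$. *Hard* has the meaning of Theorem 3.1.

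**Corollary 4.1.** *Let each variable be restricted to two values at distance $a$, let $\rho<1$, and let the noise be Gaussian or uniform. Problem (1) is tractable if $\phi\rho a<1$ and hard if $\phi\rho a>1$. For Gaussian noise with standard deviation $\sigma$, the threshold is $\sigma=\rho a/\sqrt{2\pi}$.*

*Proof.* Here $K=0$, $q=1$ and $r=a=a_{\min}=a_{\max}$. Apply Theorems 2.2 and 3.1. ∎

**Corollary 4.2.** *Let the penalty be $\frac{\theta^2}2\|x\|_0$ with $\theta>0$, and let $\rho\le1/3$.*

*(i) With Gaussian noise of standard deviation $\sigma$, problem (1) is tractable if $\sigma\ge C\rho\theta$, for an absolute constant $C$. It is hard if $\sigma<\rho\theta/\sqrt{2\pi}$.*

*(ii) With uniform noise on intervals of length $\ell$, it is tractable if $\rho\theta/\ell<(1-2\rho)/(1+\rho)$. It is hard if $\rho\theta/\ell>1$.*

*Proof.* The proximal mapping is hard thresholding at $\theta$, so $K=1$, $q=2$, $a=2\theta$ and $a_{\min}=a_{\max}=\theta$. Theorem 3.1 gives both hardness claims, and Theorem 2.1 gives the rest of (i). For (ii), (13) gives $r\le\theta+(\ell+2\rho\theta)/(1-\rho)$. The stated inequality then implies $\rho r/\ell<1$, so Theorem 2.2 applies. ∎

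In regression, the observation noise itself supplies the randomness. Let $X$ have unit columns, let $Q=X^\top X$ satisfy (A2) with $\rho\le1/3$, and let $y$ be Gaussian with an arbitrary mean and covariance $\sigma^2I$. Then $b=X^\top y$ has covariance $\sigma^2Q\succeq\frac23\sigma^2I$. It is the sum of an $\mathrm N(0,\frac23\sigma^2I)$ vector and an independent remainder.

Conditioning on the remainder shows that $\frac12\|y-Xx\|_2^2+\frac{\theta^2}2\|x\|_0$ is tractable when $\rho\theta/\sigma$ is below an absolute constant. The returned pattern gives the optimal support. No sparsity or minimum size of the true coefficients is required.

## 5 Concluding remarks

Under (A1)–(A3), diagonal Newton steps and a search over the jumps of the proximal mapping identify a global minimizer in polynomial time once the noise exceeds a multiple of $\rho a$. For a bounded number of jumps, this order is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For binary variables with Gaussian or uniform noise, the constant is determined as well.

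These are complexity results. The constant $\Gamma$ is large, the exponent in Theorem 2.2 grows near the threshold, and we make no claim about practical running time. The analysis does not cover nonquadratic losses or nonseparable penalties such as the trimmed $\ell_1$ norm. The exact threshold for the $\ell_0$ penalty with Gaussian noise also remains open.

## Appendix A: Lemma

**Lemma A.1.** *Split a complete graph on a set $S$ of $m\ge2$ vertices, with positive weights $A$, recursively by minimum cuts as in Section 2. Then (9) holds with $\Gamma=64e^{13}$.*

*Proof.* Choosing one edge from each cut gives a spanning tree, and different choices give different trees. This proves the second inequality of (9).

For the first, let $\kappa_\nu$ be the largest cut weight at $\nu$ or any of its ancestors. We bound $\prod\kappa_\nu/\lambda_\nu$ and $\prod d_\nu/\kappa_\nu$ separately.

Let $\mathcal T$ be a connected set of internal nodes whose top node has a parent $\nu'$. The cuts in $\mathcal T$ divide the vertex set of the top node into $|\mathcal T|+1$ pieces. Inside the vertex set of $\nu'$, each piece has boundary weight at least $\lambda_{\nu'}$, by minimality of that cut. These boundary weights sum to $2\sum_{\nu\in\mathcal T}\lambda_\nu+\lambda_{\nu'}$. Hence

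$$\sum_{\nu\in\mathcal T}\lambda_\nu\ge\frac12|\mathcal T|\lambda_{\nu'}.\tag{20}$$

For $j\ge0$, let $\mathcal N_j:=\{\nu\mid\lambda_\nu<4^{-j}\kappa_\nu\}$, and let $\mathcal T$ be a connected component of $\mathcal N_j$. The root is not in $\mathcal N_j$, so the top of $\mathcal T$ has a parent $\nu'\notin\mathcal N_j$. The numbers $\kappa_\nu$ have a common value $\kappa$ on $\mathcal T\cup\{\nu'\}$. Put $s=4^{-j}\kappa$, so that $\lambda_{\nu'}\ge s$.

By (20), the cut weights in $\mathcal T$ average at least $s/2$. All of them are below $s$, and those in $\mathcal N_{j+1}$ are below $s/4$. At most two thirds of $\mathcal T$ can therefore lie in $\mathcal N_{j+1}$. Thus $|\mathcal N_j|\le(2/3)^j(m-1)$, and

$$\prod_\nu\frac{\kappa_\nu}{\lambda_\nu}\le4^{\sum_j|\mathcal N_j|}\le64^{m-1}.\tag{21}$$

Every edge $e$ is cut at exactly one node $\nu(e)$. Give it the mass $A_e/\lambda_{\nu(e)}$. For $C\subset S$, let $M(C)$ be the sum, over the vertices of $C$, of the masses of their incident edges. Then $M(S)=2(m-1)$. Every edge leaving $C_\nu$ is cut at $\nu$ or at an ancestor, so $d_\nu\le\kappa_\nu M(C_\nu)$.

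Group the sets $C_\nu$ into families. One family consists of those whose node contains $t$. These sets are disjoint, and there are at most $m$ of them. For each $j\ge0$, another family consists of the remaining sets with $2^j\le|C_\nu|<2^{j+1}$. These are also disjoint, because nested sets of this kind differ in size by a factor of at least two. There are at most $2^{-j}m$ of them.

Using $\log x\le\sqrt x$ and the Cauchy–Schwarz inequality within each family, we obtain

$$\sum_\nu\log\frac{d_\nu}{\kappa_\nu}\le\sum_\nu\sqrt{M(C_\nu)}\le\sqrt2\,m\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le13(m-1).$$

Together with (21), this proves the first inequality of (9). ∎
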